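# What Does It Cost to Meet the Polymatroid Bound and the Submodular Width?

Claude

*Autonomous unpublished manuscript*

## Abstract

The PANDA algorithm of Abo Khamis, Ngo and Suciu evaluates a disjunctive datalog rule under degree constraints within its polymatroid bound $2^b$, and a conjunctive query within its submodular width, up to a polylogarithmic factor. Its successor PANDAExpress leaves one logarithm, multiplied by a query-dependent factor.

We remove the logarithm and make the query-dependent factor exponential in a polynomial. For $n$ variables and $N$ input tuples, we compute a model of any disjunctive datalog rule in time $2^{O(n^2\log n)}(N+2^b)$. Given an upper bound $w$ on its degree-aware submodular width, we evaluate any full or Boolean conjunctive query in time $2^{O(n^2\log n)}(N+2^w+\mathsf{OUT})$. Every fixed such query therefore takes time $O(N^{\mathsf{subw}}+\mathsf{OUT})$. These word-RAM bounds hold deterministically with uninitialized lookup tables, or in expectation with hashing. The algorithm follows no proof sequence and never partitions the data. It maintains a single weight function on partial tuples, from which every answer obtains its own polymatroid.

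A second algorithm for disjunctive rules keeps one logarithm, but its remaining overhead is polynomial in the size and total weight of a given proof of the bound. That overhead is $2^{O(n)}$ in general, and polynomial in the query for full queries with simple degree constraints. The exponents $b$ and $\mathsf{subw}$ are unchanged throughout.

## 1. Introduction

Shannon inequalities give upper bounds on query evaluation, and PANDA [1] turns these bounds into algorithms. We answer three questions about how much must be lost in that translation.

### 1.1 Disjunctive datalog rules in time linear in the bound

Let $([n],\mathcal E)$ be a hypergraph and $\mathcal B$ a family of subsets of $[n]$, called *targets*. A *disjunctive datalog rule* has the form

$$P:\qquad \bigvee_{B\in\mathcal B}T_B(\mathbf A_B)\ \leftarrow\ \bigwedge_{E\in\mathcal E}R_E(\mathbf A_E).$$

A *model* consists of tables $T_B$ such that every tuple $t$ satisfying the body has $t_B\in T_B$ for some $B$. The input relations are given explicitly and have $N$ tuples in total.

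A *degree constraint* is a triple $c=(X,Y,N_c)$ with $X\subsetneq Y$. It has a *guard* $G_c=\Pi_Y(R_E)$, for some input relation with $Y\subseteq E$, in which every tuple over $X$ has at most $N_c$ extensions. Cardinality constraints ($X=\emptyset$) and functional dependencies ($N_c=1$) are special cases.

Let $\Gamma_n$ be the set of polymatroids on $[n]$, and write $h(Y|X)=h(Y)-h(X)$. Let $\mathsf{HDC}$ be the set of functions with $h(Y|X)\le\log N_c$ for all given constraints. The logarithm of the *polymatroid bound* of $P$ is

$$b=\max_{h\in\Gamma_n\cap\mathsf{HDC}}\ \min_{B\in\mathcal B}h(B).\tag{1}$$

We assume that it is finite.

Abo Khamis, Ngo and Suciu [1, Theorem 1.7] compute a model in time $\tilde O(N+\mathrm{polylog}(N)\,2^b)$, and they ask whether the polylogarithmic factor can be removed. Their later algorithm PANDAExpress [3] takes time $O((N+2^b)\log N)$ for a fixed rule. Its hidden factor depends on a proof of the bound in which all denominators have been cleared. The bound on the common denominator in [1, Proposition B.13] is $(2^n)!$.

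**Question 1.** Can a model be computed in time $O(N+2^b)$, with a hidden factor that is not doubly exponential?

**Answer 1.** Both are possible at once. All runtimes refer to the word RAM described in Section 2. Theorems 1.1 and 1.3 hold deterministically with uninitialized tables, or in expectation with hashing.

**Theorem 1.1.** *A model of any disjunctive datalog rule with $n$ variables, under any degree constraints, can be computed in time*
$$2^{O(n^2\log n)}\,(N+2^b).$$

For fixed rules, this is the best possible general bound in terms of $N$ and $b$. Indeed, a full conjunctive query with cardinality constraints can have $\Omega(2^b)$ answers [9].

**Example 1.2.** Consider the rule $T_{123}\vee T_{234}\leftarrow R_{12},R_{23},R_{34}$ of [1], whose bound is $N^{3/2}$. Our algorithm gives the empty tuple a weight $M$ and lets weight spread to longer tuples. It stores only tuples of weight above $1$, and their total weight stays $O(M)$.

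Fix an answer $t$, let $q_S$ be the final weight of $t_S$, and ignore constant factors. The cardinality constraints give $q_{12},q_{23},q_{34}\gtrsim M/N$. The submodularity rule gives
$$q_{123}\gtrsim \frac{q_{12}\,q_{23}}{q_2},\qquad q_{234}\gtrsim\frac{q_2\,q_{34}}{M}.$$
Hence $q_{123}\,q_{234}\gtrsim M^2/N^3$. If $M$ is a large enough constant times $N^{3/2}$, then $t_{123}$ or $t_{234}$ is stored. The weight $q_2$ cancels, so there is no need to branch on the degree of $t_2$.

### 1.2 Conjunctive queries in submodular width time

The *degree-aware submodular width* of a conjunctive query $Q$ is

$$\text{da-subw}(Q)=\max_{h\in\Gamma_n\cap\mathsf{HDC}}\ \min_{(T,\chi)}\ \max_{p\in V(T)}h(\chi(p)),\tag{2}$$

where $(T,\chi)$ ranges over tree decompositions [1]. If the only constraints are $|R_E|\le N$, it equals $\mathsf{subw}(Q)\log N$, where $\mathsf{subw}$ is Marx's submodular width [15].

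PANDA meets (2) up to a polylogarithmic factor [1, Theorem 1.9], and PANDAExpress up to one logarithm. Both solve a separate disjunctive rule for each way of selecting a bag from every decomposition, and the general bound on the number of such rules is $2^{2^n}$. Jaguar [4] and Guanaco [5] use neither disjunctive rules nor proofs, but they lose a factor $N^\varepsilon$. Abo Khamis and Chen [5] observe that so far only proof-driven algorithms avoid this loss.

**Question 2.** Can the width be met with no data-dependent loss, by an algorithm that is told only its value?

**Answer 2.** The algorithm behind Theorem 1.1 does not look at the targets. One run therefore solves all of these rules simultaneously.

**Theorem 1.3.** *Let $Q$ be a full or Boolean conjunctive query with $n$ variables and degree constraints. Given an integer $U\ge 2^{\text{da-subw}(Q)}$, its $\mathsf{OUT}$ answers can be computed in time*
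$$2^{O(n^2\log n)}\,(N+U+\mathsf{OUT}).$$
*A suitable $U\le4\cdot2^{\text{da-subw}(Q)}$ can be found in additional time $2^{2^{O(n)}}+O(N)$. In particular, every fixed full or Boolean query can be evaluated in time $O(N^{\mathsf{subw}(Q)}+\mathsf{OUT})$.*

### 1.3 Overhead polynomial in the proof

Worst-case optimal joins under cardinality constraints have overhead polynomial in the query [16]. For *simple* degree constraints, those with $|X|\le1$, Im, Moseley, Ngo and Pruhs [12] construct proof sequences of polynomial length. They note, however, that the length appears in an exponent of PANDA's runtime.

**Question 3.** Does a short proof of the bound give an algorithm with polynomial overhead?

**Answer 3.** It does if its coefficients have small total weight and one logarithm is allowed. A *Shannon flow inequality* is an inequality
$$\sum_{B\in\mathcal B}\lambda_B\,h(B)\le\sum_{c=(X,Y,N_c)}\delta_c\,h(Y|X)$$
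that holds on $\Gamma_n$, where $\lambda,\delta\ge0$ and $\|\lambda\|_1=1$. A *tight witness* [1] writes the difference of its two sides as a nonnegative combination of submodularity and monotonicity inequalities, with coefficients $\sigma$ and $\mu$.

**Theorem 1.4.** *Suppose we are given a rational Shannon flow inequality for $P$, a rational tight witness, and an integer $U\ge\prod_cN_c^{\delta_c}$. Let $s$ be the number of nonzero entries of $(\lambda,\delta,\sigma,\mu)$, and let $F=1+\|\delta\|_1+2\|\sigma\|_1+\|\mu\|_1$. Then a model of $P$ can be computed deterministically in*
$$O\big(n\,s^2F^2\,(N+U)\log(2U)\big)$$
*steps, each taking time polynomial in the total bit length of the coefficients.*

**Corollary 1.5.**

1. *A model of any disjunctive datalog rule under degree constraints can be computed in time $2^{O(n)}(N+2^b)(1+b)$.*
2. *A full conjunctive query $Q$ with $m$ simple degree constraints can be evaluated in time $\mathrm{poly}(|Q|,m)\,(N+2^b)(1+b)$.*

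| Algorithm | Data-dependent overhead | Query-dependent overhead |
|---|---|---|
| PANDA [1, 2] | $\mathrm{polylog}\,N$ | proof length enters the power of $\log N$ |
| Jaguar [4], Guanaco [5] | $N^\varepsilon$ | depends on the query and $\varepsilon$ |
| PANDAExpress [3] | $\log N$ | depends on the proof with denominators cleared |
| **Theorem 1.1; Theorem 1.3, given $U$** | **none** | $2^{O(n^2\log n)}$ |
| **Corollary 1.5(1)**, disjunctive rules | $1+b$ | $2^{O(n)}$ |
| **Corollary 1.5(2)**, full queries, simple constraints | $1+b$ | polynomial |

*Table 1. Factors paid on top of the polymatroid bound or the submodular width. Guanaco handles only cardinality constraints.*

## 2. Background and Related Work

### 2.1 Conventions

Logarithms are binary unless written $\ln$, and $n\ge2$. We write $S+v$ and $S-v$ for adding and removing one element.

A set function $g$ is *submodular* if $g(I\cup J)+g(I\cap J)\le g(I)+g(J)$ for all $I,J$. It suffices to check this for $I=Z+i$ and $J=Z+j$ with distinct $i,j\notin Z$. A *polymatroid* is a monotone submodular function that vanishes on $\emptyset$.

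We assume that all relations are nonempty, that $1\le N_c\le N$, and that there is at most one constraint for each pair $(X,Y)$. Normalizing the constraints in this way does not increase (1) or (2). The number of constraints is then $m\le3^n$.

A *tree decomposition* labels the nodes of a tree with *bags* of variables, so that every atom lies in some bag and the bags containing any one variable form a nonempty subtree. We use two standard facts.

* The $n!$ elimination orders yield a family $\mathsf{TD}$ of decompositions with at most $n$ bags each. For every monotone $h$, the minimum in (2) is attained in $\mathsf{TD}$ [1, Proposition 2.9].
* Given one table for each bag of a decomposition, Yannakakis's algorithm [17] tests their join for emptiness in time linear in the tables. It lists the join in time linear in the tables and the output. Both bounds hide a factor $\mathrm{poly}(n)$.

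**Machine model.** We use a word RAM whose words can hold the runtime bound. The values of each variable are numbered within $[N]$. Radix sort achieves this in linear time for values of $O(\log N)$ bits.

Sections 4 and 5 use dictionaries keyed by tuples, with $O(n)$ time per operation. Tries of lazily initialized arrays [7] provide them deterministically, using an address space $O(N)$ times the runtime. Hashing provides them in expected time and linear space. Section 6 needs only radix sort.

### 2.2 Earlier algorithms and the ideas we use

Marx [15] obtained time $N^{O(\mathsf{subw})}$ times a doubly exponential function of $n$. Berkholz and Schweikardt [10] reached the exponent $2\,\mathsf{subw}+\varepsilon$. Two other lines of work are incomparable with ours. Fast matrix multiplication lowers the exponent for some Boolean queries [6]. Lanzinger [13] obtains quasipolynomial combined complexity for classes of bounded submodular width, with an exponent that grows with the query.

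We build on the following ideas.

* Assigning sub-probability weights to tuples, and discarding those below a threshold, comes from PANDAExpress [3].
* Letting violations of submodularity trigger joins comes from Jaguar [4]. That a numerical budget can replace all other guidance comes from Guanaco [5]. Both work with table statistics inside branches, whereas we work with individual tuples and do not branch.
* Correcting an almost submodular function by a quadratic function of $|S|$ is due to Marx [15]. Its dual form bounds the weight of a witness in [1, Corollary B.7]. Taking a monotone envelope is classical [14].
* Our per-tuple polymatroids are analogous to Kolmogorov complexities, which obey the Shannon inequalities up to additive errors [11]. Charging work to damped weight resembles local PageRank computation [8].

## 3. Approximate Polymatroids

The algorithm will lose a factor in every submodularity inequality and every degree constraint. We first show that the total loss is small, however complicated the proof of (1) may be. Fix a real number $a_c\ge0$ for each constraint $c=(X,Y,N_c)$.

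**Lemma 3.1 (Envelope).** *Let $g:2^{[n]}\to\mathbb R$ be submodular, and suppose $g(S\cup Y)\le g(S)+a_c$ for every constraint $c$ and every $S\supseteq X$. Then*
$$h(S)=\min_{T\supseteq S}g(T)-\min_{T}g(T)$$
*is a polymatroid with $h(Y|X)\le a_c$ for every $c$.*

*Proof.* Let $\hat g(S)=\min_{T\supseteq S}g(T)$, and let $S^*\supseteq S$ attain this minimum. The function $\hat g$ is monotone. It is submodular because
$$\hat g(I\cup J)+\hat g(I\cap J)\le g(I^*\cup J^*)+g(I^*\cap J^*)\le g(I^*)+g(J^*)=\hat g(I)+\hat g(J).$$
Also $\hat g(Y)\le g(X^*\cup Y)\le\hat g(X)+a_c$. The claim follows since $h=\hat g-\hat g(\emptyset)$. ∎

**Lemma 3.2 (Stability).** *Let $\kappa,\eta\ge0$, and let $f:2^{[n]}\to\mathbb R$ be monotone with $f(\emptyset)\le0$. Suppose that*

* *$f(Z+i+j)+f(Z)\le f(Z+i)+f(Z+j)+\kappa$ for all $Z$ and distinct $i,j\notin Z$;*
* *$f(S\cup Y)\le f(S)+a_c+\eta$ for every constraint $c$ and every $S\supseteq X$.*

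*Then some polymatroid $h$ satisfies $h(Y|X)\le a_c$ for every $c$, and*
$$f(S)\le h(S)+\kappa\binom n2+\eta n\qquad\text{for every }S.$$

*Proof.* Put $\phi(S)=\kappa\binom{|S|}2+\eta|S|$ and $g=f-\phi$. Since
$$\phi(Z+i+j)+\phi(Z)-\phi(Z+i)-\phi(Z+j)=\kappa,$$
the function $g$ is submodular.

Let $S\supseteq X$. If $Y\not\subseteq S$, then $\phi(S\cup Y)\ge\phi(S)+\eta$, so $g(S\cup Y)\le g(S)+a_c$. If $Y\subseteq S$, this inequality is trivial.

Take $h$ from Lemma 3.1. We have $\min_Tg(T)\le g(\emptyset)\le0$. Monotonicity of $f$ and $\phi$ gives $g(T)\ge f(S)-\phi([n])$ for all $T\supseteq S$. Hence $h(S)\ge f(S)-\phi([n])$. ∎

The lemma also lets us replace logarithms by rationals. The *rounded constraints* are $h(Y|X)\le\bar n_c$, where $\bar n_c=\lceil n\log N_c\rceil/n$.

**Corollary 3.3.** *Passing to the rounded constraints increases (1) and (2) by an amount between $0$ and $1$.*

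*Proof.* Rounding relaxes the constraints, so neither quantity decreases. Let $f$ be a polymatroid satisfying the rounded constraints. For $S\supseteq X$, submodularity and monotonicity give
$$f(S\cup Y)-f(S)\le f(Y|X)\le\log N_c+1/n.$$
Lemma 3.2 with $\kappa=0$ and $\eta=1/n$ yields $h\in\Gamma_n\cap\mathsf{HDC}$ with $f\le h+1$. ∎

## 4. The Saturation Algorithm

For a constraint $c=(X,Y,N_c)$ and a tuple $x$ over $X$, let $d_c(x)\le N_c$ be the number of extensions of $x$ in $G_c$. Theorems 1.1 and 1.3 will both follow from the next result.

**Theorem 4.1.** *Given the database, the constraints and an integer $U\ge1$, one can compute tables $(T_S)_{S\subseteq[n]}$ in time $2^{O(n^2\log n)}(N+U)$ with the following property. For every tuple $t$ satisfying the body, there is a polymatroid $h_t$ such that*

1. *$h_t(Y|X)\le\log d_c(t_X)$ for every constraint $c$, and in particular $h_t\in\mathsf{HDC}$;*
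2. *$t_S\in T_S$ for every $S$ with $h_t(S)\le\log U$.*

### 4.1 The algorithm

A *partial tuple* $x$ assigns values to a set $\mathrm{var}(x)$ of variables, and $|x|$ is the size of that set. A *$v$-child* of $x$ extends it by one new variable $v$.

Every partial tuple has a *weight* $q(x)$. Weights start at $1$, never decrease, and are always powers of two. A tuple is *stored* if its weight exceeds $1$. Let $\Sigma(x,v)$ be the total weight of the stored $v$-children of $x$.

Set
$$\alpha=8n,\qquad K=64n^3,\qquad L=32\cdot3^n\alpha^n,\qquad C=K^{\binom n2}L^n=2^{O(n^2\log n)}.$$
Let $M$ be the least power of two greater than $CU$.

The algorithm raises weights until three conditions hold.

**(M) Monotonicity.** For every $x$ and every $v\notin\mathrm{var}(x)$,
$$q(x)\ge\Sigma(x,v).$$

**(S) Submodularity.** For every tuple $u$ over $Z+i+j$, with distinct $i,j\notin Z$,
$$q(u)\ge\frac{q(u_{Z+i})\,q(u_{Z+j})}{K\,q(u_Z)}.$$

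**(D) Degree.** For every constraint $c$, every $S$ with $X\subseteq S$ and $Y\not\subseteq S$, and every tuple $u$ over $S\cup Y$ with $u_Y\in G_c$,
$$q(u)\ge\frac{q(u_S)}{L\,d_c(u_X)}.$$

```
Algorithm 1: Saturate

Raise(u, r):
 1  if r ≤ q(u): return
 2  q(u) ← the least power of two that is ≥ r
 3  put u on the worklist, unless it is already there
 4  for each v in var(u):
 5      x ← u restricted to var(u) − v;   Raise(x, Σ(x,v))

Main:
 6  Raise(empty tuple, M)
 7  while the worklist is not empty:
 8      remove a tuple x;   S ← var(x);   start an empty list of requests
 9      for each i in S and each j not in S:
10          z ← x restricted to S − i
11          for each stored j-child y of z, by decreasing weight:
12              r ← q(x) q(y) / (K q(z))
13              if r ≤ 1: leave this inner loop
14              record the request (x ⋈ y, r)
15      for each constraint c with X ⊆ S, Y ⊄ S and d_c(x_X) ≥ 1:
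16          r ← q(x) / (L d_c(x_X))
17          if r > 1: for each g in G_c with g_X = x_X:
18              if g agrees with x: record the request (x ⋈ g, r)
19      for each recorded request (u, r):  Raise(u, r)
20  return T_S = the stored tuples over S, for every S
```

We call one execution of lines 8–19 a *visit* to $x$. Weights do not change while the requests of a visit are being recorded.

### 4.2 Analysis

We begin with two invariants.

First, (M) holds whenever no call of Raise is in progress. Every increase of $\Sigma(x,v)$ is followed by a call on $x$ in line 5. This recursion terminates because the tuples get shorter.

Second, a tuple is raised between any two visits to it. Its weights at successive visits are thus distinct powers of two. Consequently,

$$\text{the weights of }x\text{ at all its visits so far sum to less than }2q(x).\tag{3}$$

The same bound holds for the sum of all weights assigned to $x$ in line 2.

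Weight moves both to longer and to shorter tuples, so it could feed back on itself. The next lemma shows that $K$ and $L$ damp this feedback.

**Lemma 4.2 (Total weight).** *At every moment,*
$$\Psi:=\sum_{x\text{ stored}}\alpha^{|x|}q(x)\le2M.$$

*Proof.* The sum is finite at every moment. Classify the stored tuples by the call that last changed their weight. A call Raise$(u,r)$ that changes a weight sets it below $2r$.

*The call in line 6* accounts for at most $M$.

*Calls in line 5.* A tuple $x$ in this class has $q(x)<2\Sigma(x,v)$ for some $v$, because $\Sigma$ never decreases. A stored tuple $y$ is a child of $|y|\le n$ tuples. So this class contributes at most
$$2\sum_{y\text{ stored}}n\,\alpha^{|y|-1}q(y)=\frac{2n}{\alpha}\Psi=\frac\Psi4.$$

*Calls in line 19.* Consider a visit to $x$ at weight $a$. For a fixed pair $(i,j)$, condition (M) bounds the sum of the requested values by
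$$\frac{a\,\Sigma(z,j)}{K\,q(z)}\le\frac aK.$$
There are at most $n^2/4$ such pairs, and the requested tuples have length $|x|+1$. For a fixed constraint there are at most $d_c(x_X)$ requests, and their values sum to at most $a/L$. Hence the requests $(u,r)$ of this visit satisfy

$$\sum_{(u,r)}\alpha^{|u|}\,r\ \le\ \alpha^{|x|}a\left(\frac{n^2\alpha}{4K}+\frac{m\,\alpha^n}{L}\right)\ \le\ \frac{\alpha^{|x|}a}{16}.\tag{4}$$

Sum (4) over all visits using (3), and multiply by $2$ for rounding up. This class contributes at most $2\cdot2\Psi/16=\Psi/4$.

Altogether $\Psi\le M+\Psi/2$. ∎

Each change of a weight increases the integer $\Psi$, so the algorithm terminates.

**Lemma 4.3 (Fixed point).** *On termination, (M), (S) and (D) hold.*

*Proof.* We have already shown (M). It implies that no tuple is heavier than any of its restrictions, since unstored tuples have the minimum weight $1$. Note also that every stored tuple has its final weight at the start of its last visit, as a later raise would cause another visit.

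For (D), we may assume that the right side exceeds $1$. Then $u_S$ is stored, and its last visit records the required request in line 18.

For (S), write $x=u_{Z+i}$, $y=u_{Z+j}$ and $z=u_Z$. Again assume that the right side exceeds $1$. Since $q(x),q(y)\le q(z)$, both $x$ and $y$ are stored. By symmetry, suppose that the last visit to $x$ comes after the last visit to $y$.

During that visit, $x$ and $y$ have their final weights, and $z$ has at most its final weight. So the value $r$ for $y$ in line 12 is at least the right side of (S), and it exceeds $1$. The children scanned before $y$ are at least as heavy as $y$, so the loop reaches $y$. The request $(u,r)$ is therefore recorded and executed. ∎

**Lemma 4.4 (Runtime).** *Algorithm 1 can be implemented in time $O(mnN+(n^3+mn)M)$.*

*Proof.* In time $O(mnN)$, compute every guard $G_c$, index it by $X$, and record its degrees. Keep the stored tuples in a dictionary.

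For each pair $(x,v)$ with a stored child, maintain $\Sigma(x,v)$ and group the stored $v$-children into buckets of equal weight. The nonempty buckets form a doubly linked list ordered by weight. When a child is raised to weight $a$, we find or create its new bucket by walking from the light end. This takes $O(\log a)$ steps, because weights are powers of two.

A call that assigns weight $a$ therefore costs $O(n(n+\log a))=O(n^2a)$. This includes those of its recursive calls that return in line 1. Recursive calls that change a weight are charged separately.

A visit at weight $a$ spends $O(n)$ time on each pair $(i,j)$, each constraint, each request and each guard tuple scanned. Every request has $r>1$, so (4) bounds their number by $a$. A guard is scanned only if $d_c(x_X)<a/L$, so at most $ma/L\le a$ guard tuples are read. The visit thus costs $O((n^3+mn)a)$, apart from the calls that change a weight.

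By (3) and Lemma 4.2, the values $a$ sum to at most $4M$ over all visits. The same holds over all weight changes. ∎

*Proof of Theorem 4.1.* The runtime follows from Lemma 4.4, since $m\le3^n$ and $M\le2CU$.

Let $t$ satisfy the body, so that $t_Y\in G_c$ for every constraint $c$. Define
$$f(S)=\log\frac{M}{q(t_S)}.$$
Line 6 gives $f(\emptyset)\le0$, and (M) makes $f$ monotone. By (S) and (D), the hypotheses of Lemma 3.2 hold with
$$\kappa=\log K,\qquad \eta=\log L,\qquad a_c=\log d_c(t_X).$$
We obtain a polymatroid $h_t$ that satisfies property 1 and $f\le h_t+\log C$. If $h_t(S)\le\log U$, then $q(t_S)\ge M/(CU)>1$, so $t_S$ is stored. ∎

## 5. Achieving the Polymatroid Bound and the Submodular Width

### 5.1 Disjunctive datalog rules

*Proof of Theorem 1.1.* Under the rounded constraints, (1) is the value $\bar b$ of a linear program: maximize $z$ subject to $z\le h(B)$ for all targets and the linear conditions on $h$. The program has $2^{O(n)}$ rows and columns. It can be written down and solved in time $2^{O(n)}\,\mathrm{polylog}(N)\le2^{O(n)}N$.

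Let $U=2^{\lceil\bar b\rceil}$. By Corollary 3.3, $2^b\le U\le4\cdot2^b$. Apply Theorem 4.1 and return $(T_B)_{B\in\mathcal B}$.

If $t$ satisfies the body, then $h_t\in\Gamma_n\cap\mathsf{HDC}$. By (1), some target $B$ has $h_t(B)\le b\le\log U$, and so $t_B\in T_B$. ∎

### 5.2 Conjunctive queries

*Proof of Theorem 1.3.* Apply Theorem 4.1. Intersect input relations that have the same set of variables, so that at most $2^n$ remain. Then delete from each $T_S$ the tuples that violate an atom whose variables lie in $S$.

For each $(T,\chi)\in\mathsf{TD}$, consider the acyclic join
$$J_{(T,\chi)}=\ \Join_{p\in V(T)}\ T_{\chi(p)}.$$
Every atom lies in some bag, so every tuple of this join satisfies the body.

Conversely, let $t$ satisfy the body. Since $h_t\in\Gamma_n\cap\mathsf{HDC}$, definition (2) gives a decomposition in $\mathsf{TD}$ with $h_t(\chi(p))\le\log U$ for every bag. The corresponding restrictions of $t$ are stored, and none of them is deleted. Thus $t\in J_{(T,\chi)}$.

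The tuples satisfying the body therefore form the union of at most $n!$ acyclic joins. For a Boolean query, test each join for emptiness. For a full query, list each join and remove duplicates. Each join has at most $\mathsf{OUT}$ tuples, and the factor $n!\,\mathrm{poly}(n)$ is absorbed in $2^{O(n^2\log n)}$.

It remains to find $U$ when none is supplied. As in [1, Section 7], distributing the minimum over the maximum shows that (2) is the largest value of (1) over all families $\mathcal B$ that contain a bag of every member of $\mathsf{TD}$. Solve these at most $2^{2^n}$ linear programs with rounded constraints. Let $\bar w$ be the largest value, and set $U=2^{\lceil\bar w\rceil}$. Corollary 3.3 gives the stated accuracy. The time is $2^{2^{O(n)}}\mathrm{polylog}(N)$, which is at most $2^{2^{O(n)}}+O(N)$ because $xy\le x^2+y^2$. ∎

## 6. Running a Shannon Flow Inequality

Algorithm 1 pays the factor $C$ because it pursues all proofs at once. Given one witness, we can instead move weight only along the inequalities that it uses. The witness may contain cycles. We leave them in place and iterate, so no proof sequence is needed.

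### 6.1 Networks

A *gate* $r$ has a positive rational coefficient $\omega_r$, and some sets of variables as inputs and outputs. There are five kinds.

| Gate | Inputs | Outputs |
|---|---|---|
| source | none | $\emptyset$ |
| degree, for $c=(X,Y,N_c)$ | $S\supseteq X$ | $S\cup Y$ |
| monotonicity | $S$ | $S'\subsetneq S$ |
| submodularity | incomparable $I,J$ | $I\cap J$ and $I\cup J$ |
| target | $B\in\mathcal B$ | none |

A *network* is a finite collection of gates with exactly one source, of coefficient $1$, that satisfies the following balance condition. For every set $Z$, the gates with output $Z$ and the gates with input $Z$ have the same total coefficient, denoted $f_Z$. Equivalently,

$$\sum_r\omega_r\Big(\sum_{Z\text{ output of }r}h(Z)-\sum_{Z\text{ input of }r}h(Z)\Big)=0\tag{5}$$

for every set function $h$. The *weight* of the network is $F=\sum_Zf_Z\ge1$. Its *value* is the product of $N_c^{\omega_r}$ over its degree gates.

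An inequality with a tight witness gives a network: take the source and one gate for each nonzero coefficient. The witness identity is the balance condition at every nonempty set. Balance at $\emptyset$ follows because total output equals total input. Indeed, the target coefficients sum to $1$, and each degree, monotonicity and submodularity gate has as many outputs as inputs.

Theorem 1.4 is therefore a consequence of the following.

**Theorem 6.1.** *Given a network with $s$ gates and weight $F$, and an integer $U$ at least its value, a model can be computed deterministically in $O(ns^2F^2(N+U)\log(2U))$ steps. Each step takes time polynomial in the total bit length of the coefficients.*

### 6.2 The algorithm

Let $M=21U$ and $\gamma=F/(F+1)\ge1/2$. Let $\rho\le2s$ be the total number of gate outputs.

The state consists of a nonnegative function $q_Z$ on the tuples over $Z$, for each $Z$ with $f_Z>0$. Initially all these functions are zero. In one *round*, every gate defines a function $o$ on each of its outputs.

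* The source gives the empty tuple the value $M$.
* A degree gate sets $o(u)=q_S(u_S)/N_c$ if $u_Y\in G_c$, and $o(u)=0$ otherwise.
* A monotonicity gate outputs the marginal of $q_S$ on $S'$.
* A submodularity gate computes the marginals $A$ and $A'$ of $q_I$ and $q_J$ on $I\cap J$. With the convention $0/0=0$, it outputs
$$o_\cap(z)=\max\{A(z),A'(z)\},\qquad o_\cup(u)=\frac{q_I(u_I)\,q_J(u_J)}{o_\cap(u_{I\cap J})}.$$

The next state is a rounded and damped average of these outputs:

$$q'_Z(x)=\frac{\gamma}{f_Z}\sum_{(r,o)}\frac{\lfloor\rho\,\omega_r\,o(x)\rfloor}{\rho},\tag{6}$$

where the sum runs over the gates $r$ with an output function $o$ on $Z$.

We perform $R=\lceil F\rceil\lceil\log(1+M)\rceil+1$ rounds. The table $T_B$ collects every tuple on which $q_B$ was ever positive.

### 6.3 Analysis

Write $\|q\|$ for the sum of the values of a function $q$, and call it the *mass* of $q$.

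**Lemma 6.2.** *Every state satisfies $\sum_Zf_Z\|q_Z\|\le FM$. A round takes $O(ns(N+sFM))$ steps.*

*Proof.* No gate other than the source outputs more mass than it receives. For a degree gate, each tuple has at most $N_c$ extensions. For a submodularity gate, the output mass over a fixed $z$ is
$$\max\{A(z),A'(z)\}+\min\{A(z),A'(z)\}=A(z)+A'(z).$$
The other cases are immediate.

Suppose the bound holds before a round. By balance, the outputs satisfy $\sum_{(r,o)}\omega_r\|o\|\le FM+M$. So (6) gives $\sum_Zf_Z\|q'_Z\|\le\gamma(F+1)M=FM$.

Each value of $q_Z$ is an integer multiple of $\gamma/(\rho f_Z)$. We store the nonzero integers. Their sum over all $Z$ is at most $2\rho FM$. The state therefore has $O(sFM)$ entries, and radix sort groups any table by a projection and orders each group by value in $O(n(N+sFM))$ steps. This handles marginals, matching against guards, and the sums in (6).

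We generate only those output entries whose floor in (6) is nonzero. There are at most $\rho(F+1)M$ of them in a round.

* A degree gate scans the guard for $x$ only if $\rho\,\omega_rq_S(x)\ge N_c$. It then reads at most $\rho\,\omega_rq_S(x)$ tuples, and hence at most $\rho FM$ tuples in total.
* A submodularity gate scans, for each entry of $q_I$, the matching entries of $q_J$ by decreasing value. It stops when the floor becomes zero.

Thus each gate costs $O(n(N+sFM))$ steps. ∎

For correctness, fix a tuple $t$ satisfying the body. We evaluate each function at the appropriate restriction of $t$, and write
$$\Theta(q)=\sum_Zf_Z\ln\big(1+q_Z(t)\big).$$

**Lemma 6.3.** *If $q_B(t)=0$ for the input $B$ of every target gate, then $\Theta(q')\ge\Theta(q)+1$.*

*Proof.* We compare the inputs and outputs of each gate. A degree gate has $1+o(t)\ge(1+q_S(t))/N_c$. A monotonicity gate has $o(t)\ge q_S(t)$.

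For a submodularity gate, put $x=q_I(t)$, $y=q_J(t)$ and $z=o_\cap(t)$, so that $z\ge\max\{x,y\}$. If $z>0$, then
$$(1+z)\Big(1+\frac{xy}z\Big)-(1+x)(1+y)=\frac{(z-x)(z-y)}z\ge0.$$
If $z=0$, both inputs and both outputs vanish at $t$.

Take logarithms, multiply by $\omega_r$, and add over all gates. The target gates contribute zero by hypothesis. By balance,

$$\sum_{(r,o)}\omega_r\ln(1+o(t))\ \ge\ \Theta(q)+\ln(1+M)-\ln U\ \ge\ \Theta(q)+3.\tag{7}$$

Let $\bar q_Z=\frac1{f_Z}\sum_{(r,o)}\omega_r\,o$ be the exact average of the outputs on $Z$. By concavity of the logarithm, $\Theta(\bar q)$ is at least the left side of (7).

Suppose $Z$ receives $k_Z$ outputs. The floors in (6) lower $\bar q_Z(t)$ by at most $k_Z/(\rho f_Z)$. Since $\ln(1+x)$ is $1$-Lipschitz for $x\ge0$, they lower $\Theta$ by at most $\sum_Zk_Z/\rho=1$.

Finally, $1+\gamma x\ge\gamma(1+x)$, so damping lowers $\Theta$ by at most $F\ln(1+1/F)\le1$. Together with (7), this proves the lemma. ∎

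*Proof of Theorem 6.1.* By concavity and Lemma 6.2, every state has $\Theta(q)\le F\ln(1+M)<R$. Initially $\Theta=0$. If no returned table contained a restriction of $t$, Lemma 6.3 would give $\Theta\ge R$ after $R$ rounds, a contradiction. So the tables form a model.

The number of steps is $R$ times the bound of Lemma 6.2. Each step performs a constant number of arithmetic operations on word-sized integers and the fixed rationals $\omega_r$, $f_Z$ and $\gamma$. ∎

### 6.4 Constructing networks of small weight

**Lemma 6.4.** *Every rule has a network with $2^{O(n)}$ gates, weight at most $n^2+2$, and value at most $2^{b+1}$. Its coefficients have $2^{O(n)}$ bits, and it can be found in time $2^{O(n)}N$.*

*Proof.* Consider the linear program that maximizes $z$ over unrestricted real variables $z$ and $g(S)$, for $S\subseteq[n]$, subject to

$$\begin{aligned}
z+g(\emptyset)-g(T)&\le0 &&\text{for every }T\text{ containing a target},\\
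g(I\cup J)+g(I\cap J)-g(I)-g(J)&\le0 &&\text{for incomparable }I,J,\\
g(S\cup Y)-g(S)&\le\bar n_c &&\text{for every }c\text{ and }S\text{ with }X\subseteq S,\ Y\not\subseteq S.
\end{aligned}$$

The zero vector is feasible. For any feasible $(z,g)$, Lemma 3.1 gives a polymatroid $h$ satisfying the rounded constraints, with $h(B)\ge z$ for all targets. By Corollary 3.3, the optimum is at most $b+1$.

Take an optimal vertex $(\lambda,\sigma,\delta)$ of the dual program. The dual polyhedron does not depend on the numbers $\bar n_c$, so this vertex has $2^{O(n)}$ bits. The dual equation for $z$ says that $\sum_T\lambda_T=1$.

Create a source, and submodularity and degree gates with coefficients $\sigma$ and $\delta$. The dual equation for $g(Z)$ says that, among these gates, the output at $Z$ exceeds the input at $Z$ by exactly $\lambda_Z$. Here $\lambda_Z=0$ if $Z$ contains no target. Multiply this equation by $|Z|^2$ and sum over $Z$:

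$$\sum_{c,S}\delta_{c,S}\big(|S\cup Y|^2-|S|^2\big)+\sum_{I,J}2\sigma_{I,J}\,|I\setminus J|\,|J\setminus I|=\sum_T\lambda_T|T|^2\le n^2.$$

Hence $\|\delta\|_1+2\|\sigma\|_1\le n^2$.

For each $T$ with $\lambda_T>0$, choose a target $B\subseteq T$. Add a target gate on $B$ and, if $B\ne T$, a monotonicity gate from $T$ to $B$, both with coefficient $\lambda_T$. The result is balanced and has weight at most $n^2+2$. The logarithm of its value is at most the dual objective, which is at most $b+1$. ∎

For simple constraints we use the following result of Im, Moseley, Ngo and Pruhs [12, Theorem 1.1 and Section 3.2]. Form a digraph whose nodes are $\emptyset$, the singletons, and the sets $Y$ of the constraints. It has an *up arc* $X\to Y$ of capacity $\delta_c$ for each constraint, and an uncapacitated *down arc* $Y\to X$ for all nodes $X\subsetneq Y$. Then the value (1) for the single target $[n]$ equals the minimum of $\sum_c\delta_c\log N_c$ over all capacities that admit, separately for each variable $v$, a unit flow from $\emptyset$ to $\{v\}$.

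**Lemma 6.5.** *A full query with $m$ simple constraints has a network of value at most $2^{b+1}$ whose number of gates, weight and bit length are $\mathrm{poly}(n,m)$. It can be found in time $\mathrm{poly}(n,m)\,N$.*

*Proof.* Apply the cited result with the integer degree bounds $2^{n\bar n_c}$ and divide by $n$. By Corollary 3.3, the flow program with costs $\bar n_c$ has optimum at most $b+1$. The flows can be taken acyclic, so we may restrict all flows and capacities to $[0,1]$. Compute an optimal vertex, with capacities $\delta$ and flows $\varphi^v$.

For an arbitrary set function $h$, and with $[0]=\emptyset$, define
$$\pi_v(S)=h([v])-h([v-1])-h([v]\cup S)+h([v-1]\cup S).$$
Then
$$\pi_v(\emptyset)=0,\qquad \pi_v(\{v\})=h([v])-h([v-1]),\qquad \sum_v\pi_v(S)=h(S)-h(\emptyset).$$

For an arc $e$ with endpoints $X\subsetneq Y$, let $\Delta_v(e)=\pi_v(Y)-\pi_v(X)$. Flow conservation gives
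$$h([v])-h([v-1])=\sum_{e\text{ up}}\varphi^v_e\,\Delta_v(e)-\sum_{e\text{ down}}\varphi^v_e\,\Delta_v(e).$$
Summing over $v$ yields the identity

$$h([n])-h(\emptyset)=\sum_c\delta_c\,h(Y|X)-\sum_v\Big(\sum_{e\text{ up}}(\delta_e-\varphi^v_e)\Delta_v(e)+\sum_{e\text{ down}}\varphi_e^v\,\Delta_v(e)\Big).\tag{8}$$

Each $\Delta_v(e)$ is either identically zero or the inputs minus the outputs of one gate.

* If $v\in X$, it is zero.
* If $v\in Y\setminus X$, it belongs to the monotonicity gate from $[v]\cup X$ to $[v-1]\cup X$.
* If $v\notin Y$, it belongs to the submodularity gate with inputs $[v]\cup X$ and $[v-1]\cup Y$, or is zero if these sets are comparable.

Take these gates with their coefficients in (8), omitting those with coefficient zero. Add degree gates with coefficients $\delta_c$, a source, and a target gate of coefficient $1$ on $[n]$. Then (8) is exactly the balance condition (5). There are polynomially many gates, each with coefficient at most $1$. ∎

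*Proof of Corollary 1.5.* Use the network of Lemma 6.4 for part 1 and that of Lemma 6.5 for part 2. Let $U=2^{\lceil\zeta\rceil}\le4\cdot2^b$, where $\zeta$ is the optimum of the corresponding linear program, and apply Theorem 6.1. In part 2, finish by deleting from $T_{[n]}$ the tuples that violate an atom. ∎

## 7. Discussions

Our results concern the overhead of evaluation. They do not lower the exponent, and in particular they do not reach the entropic bound asked for in [1]. The decompositions in Section 5.2 can overlap, so we also make no claim about exact counting within the submodular width.

The two algorithms have different strengths. The first has no logarithm, and the second has much smaller dependence on the query. We do not know whether time $2^{O(n)}(N+2^b)$ is possible. In Section 6 the logarithm comes only from the number of rounds, so a faster way of reaching a steady state would suffice.

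Theorem 1.3 has an additive doubly exponential term when no bound on the width is supplied. Doubling $U$ would remove this term if one could efficiently recognize, from the tables, that all answers are covered. Our proof of coverage does not provide such a test.

Finally, the constant $C$ is far too large for practical use. It comes from damping every possible inequality uniformly. Whether a factor exponential in $n^2$ is needed by tables that serve all rules at once remains to be determined.

## References

[1] M. Abo Khamis, H. Q. Ngo, D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive datalog have to do with one another? PODS 2017. Full version: arXiv:1612.02503.

[2] M. Abo Khamis, H. Q. Ngo, D. Suciu. PANDA: Query evaluation in submodular width. *TheoretiCS*, 2025.

[3] M. Abo Khamis, H. Q. Ngo, D. Suciu. PANDAExpress: A simpler and faster PANDA algorithm. arXiv:2512.10217.

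[4] M. Abo Khamis, H. Chen. Jaguar: A primal algorithm for conjunctive query evaluation in submodular-width time. arXiv:2603.13624.

[5] M. Abo Khamis, H. Chen. Guanaco: A global-uniformity algorithm for near-submodular-width conjunctive query evaluation. arXiv:2610.05440.

[6] M. Abo Khamis, X. Hu, D. Suciu. Fast matrix multiplication meets the submodular width. PODS 2025.

[7] A. V. Aho, J. E. Hopcroft, J. D. Ullman. *The Design and Analysis of Computer Algorithms.* Addison-Wesley, 1974.

[8] R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. FOCS 2006.

[9] A. Atserias, M. Grohe, D. Marx. Size bounds and query plans for relational joins. *SIAM J. Comput.* 42(4), 2013.

[10] C. Berkholz, N. Schweikardt. Constant delay enumeration with FPT-preprocessing for conjunctive queries of bounded submodular width. MFCS 2019.

[11] D. Hammer, A. Romashchenko, A. Shen, N. Vereshchagin. Inequalities for Shannon entropy and Kolmogorov complexity. *J. Comput. Syst. Sci.* 60(2), 2000.

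[12] S. Im, B. Moseley, H. Q. Ngo, K. Pruhs. Efficient algorithms for cardinality estimation and conjunctive query evaluation with simple degree constraints. arXiv:2504.02770.

[13] M. Lanzinger. FPT iff PTIME for homomorphism problems on sparse-incidence and bounded-independence patterns. arXiv:2609.21840.

[14] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, Springer, 1983.

[15] D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. *J. ACM* 60(6), 2013.

[16] H. Q. Ngo, E. Porat, C. Ré, A. Rudra. Worst-case optimal join algorithms. *J. ACM* 65(3), 2018.

[17] M. Yannakakis. Algorithms for acyclic database schemes. VLDB 1981.
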